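# Semiparametric synthetic likelihood in misspecified models: a partition formula and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric Bayesian synthetic likelihood estimates the law of the summary statistics by kernel margins joined with a Gaussian copula. Frazier, Nott and Drovandi conjectured that under misspecification it behaves like the Gaussian method. We show that it is governed by a different criterion. Let $n$ be the sample size and $m$ the number of simulations per likelihood estimate, with numerically degenerate estimates set to zero. Consider a fixed number $d$ of light-tailed, asymptotically normal summaries whose densities have large deviation rates. If $n^{5/7}\ll m=e^{o(n)}$, the target posterior concentrates on the minimizers of a criterion that splits the summaries into blocks in the cheapest way and treats the blocks as independent. Neither the fitted copula nor fixed tempering affects this criterion. In a Gaussian location model with one violated linear constraint, and for $n^5\ll m=e^{o(n)}$, the posterior is asymptotically an equally weighted normal mixture indexed by solutions of a correlation clustering problem. For suitable correlation matrices it has $d^{(1-o(1))d}$ modes. In a three-dimensional example, among choices $m\gg n^{5/7}$, exponentially many simulations are necessary and sufficient to recover the exact posterior. In the opposite direction, for $n^{5/7}\ll m=e^{o(n)}$ the semiparametric posterior concentrates on a single point in the moving average example where the Gaussian method is bimodal.

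**Keywords.** Synthetic likelihood. Model misspecification. Gaussian copula. Pseudo-marginal methods. Large deviations.

## 1 Introduction

Bayesian synthetic likelihood (BSL; Wood, 2010; Price et al., 2018) is designed for models that can be simulated but whose likelihood cannot be evaluated. The $n$ observations are reduced to $d$ summary statistics, and at each parameter value a normal density is fitted to $m$ simulated copies of the summaries. The semiparametric variant of An et al. (2020), called semiBSL, instead fits a kernel density estimate to each margin and joins the margins with a Gaussian copula.

A model is called misspecified, or incompatible, when no parameter value reproduces the limit of the observed summaries (Marin et al., 2014; Frazier et al., 2020). Frazier, Nott and Drovandi (2021) studied BSL in this situation. The Gaussian synthetic likelihood is then governed by a Mahalanobis distance, and in their moving average example the posterior splits into two modes that both miss the natural parameter value. In their final section they conjecture that semiBSL behaves similarly, since a more flexible density estimate brings the simulations no closer to the data. We know of no asymptotic theory for semiBSL that addresses this conjecture.

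The closest results on the role of $m$ concern other methods and give polynomial budgets. Frazier et al. (2023) treat BSL in compatible models, while Frazier et al. (2024) and Lu et al. (2026) treat Gibbs posteriors with simulated losses. For semiBSL itself, An et al. (2020) report little sensitivity to $m$ in their experiments.

This paper makes three contributions. All concern the posterior targeted by the pseudo-marginal algorithm, with $d$ fixed and numerically degenerate estimates set to zero. The first identifies the limit criterion. We assume a central limit theorem, a Bernstein-type tail bound and large deviation asymptotics for the densities of the summaries. For $n^{5/7}\ll m=e^{o(n)}$, the criterion is a minimum, over all partitions of the summaries, of the sum of the rate functions of the blocks. The exponent $5/7$ cannot be lowered.

The second contribution shows that the conclusions of Frazier et al. (2021) about the number and location of modes do not extend to semiBSL, in either direction. In Gaussian location models with one linear constraint, the exact BSL posterior is the true posterior and is asymptotically normal. We find the limiting shape of the semiBSL posterior in these models for $n^5\ll m=e^{o(n)}$, and it can have $d^{(1-o(1))d}$ modes under an arbitrarily small fixed violation of the constraint. In the moving average example, by contrast, semiBSL with $n^{5/7}\ll m=e^{o(n)}$ concentrates on the natural value that BSL misses.

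The third contribution is a lower bound. In the following example, among sequences $m\gg n^{5/7}$, recovering the exact posterior requires $m$ exponential in $n$. A larger exponential suffices.

### Running example: three Gaussian means that should sum to zero

The assumed model says that the observations are independent $N\{(\theta_1,\theta_2,-\theta_1-\theta_2)^\top,R\}$ vectors, where

$$
R=\begin{pmatrix}1&1/4&1/4\\ 1/4&1&-1/2\\ 1/4&-1/2&1\end{pmatrix}.\tag{1}
$$

The summary is the sample mean, and the prior is uniform on a large disc. In reality the sample mean converges to a vector $b_\bullet$ whose entries sum to some $\epsilon\ne0$.

Under the assumed model the summary is sufficient and its copula is exactly Gaussian. The exact posterior for the mean vector concentrates at $b_\bullet-\epsilon(2,1,1)^\top/4$. Yet for $n^{5/7}\ll m=e^{o(n)}$, the semiBSL posterior puts limiting mass one half on each of

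$$
b_\bullet-\epsilon(5,5,4)^\top/14\qquad\text{and}\qquad b_\bullet-\epsilon(5,4,5)^\top/14 .
$$

The first point is the generalized least squares fit obtained by pretending that the third summary is independent of the other two. The second point treats the second summary in the same way.

Section 2 defines the method and explains where partitions come from. Section 3 gives the asymptotic results, Section 4 examines possible repairs, and Section 5 concludes. The proofs are in the appendices.

## 2 Semiparametric synthetic likelihood and model misspecification

Let $S_n\in\mathbb R^d$ be the observed summary and $\Pi$ a prior on $\Theta$. Given $\theta$, let $X_1,\dots,X_m$ be the summaries of independent simulated datasets of size $n$. We write $\Pr_\theta$ and $\mathbb E_\theta$ for probability and expectation over the simulations, $N(x;\mu,\Sigma)$ for a normal density, and $\phi,\Phi$ for the standard normal density and distribution function.

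Following An et al. (2020), margin $j$ is estimated by

$$
\widehat f_j(x)=\frac1{mh_j}\sum_{i=1}^m\phi\Big(\frac{x-X_{ij}}{h_j}\Big),\qquad h_j=0.9\,m^{-1/5}\min(\mathrm{sd}_j,\ \mathrm{iqr}_j/1.34),
$$

with distribution function $\widehat F_j$. Here $\mathrm{sd}_j$ and $\mathrm{iqr}_j$ are the sample standard deviation and interquartile range, under any of the usual conventions for quartiles. The copula parameter $\widehat R$ is the Gaussian rank correlation matrix (Boudt et al., 2012). This is the sample correlation matrix of the scores $\Phi^{-1}\{\mathrm{rank}(X_{ij})/(m+1)\}$, with ties broken by index. The likelihood estimate at $s$ is

$$
L(s)=N(\eta;0,\widehat R)\prod_{j=1}^d\frac{\widehat f_j(s_j)}{\phi(\eta_j)},\qquad \eta_j=\Phi^{-1}\{\widehat F_j(s_j)\}.\tag{2}
$$

Formula (2) is undefined if $\widehat R$ is singular or a bandwidth vanishes. We set $L=0$ whenever a bandwidth or an eigenvalue of $\widehat R$ is below $1/(nm)$. Remark 3 shows that this tolerance is immaterial for Gaussian summaries when $m\gg n$.

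Using $L(S_n)^\alpha$, with $\alpha>0$, in a pseudo-marginal sampler (Andrieu and Roberts, 2009) targets

$$
\widehat\Pi_\alpha(\mathrm d\theta\mid S_n)\propto \widehat g_n^{\,\alpha}(S_n\mid\theta)\,\Pi(\mathrm d\theta),\qquad \widehat g_n^{\,\alpha}(s\mid\theta)=\mathbb E_\theta\{L(s)^\alpha\}.\tag{3}
$$

The semiBSL posterior is the case $\alpha=1$, as in Priddle and Drovandi (2020), and we then omit $\alpha$. The *exact BSL posterior* is the one based on a normal likelihood with the true mean and covariance of $X_1$.

### 2.1 Consequences of model misspecification

Let $b(\theta)$ and $b_\bullet$ be the limits of the simulated and observed summaries. Misspecification means that $\inf_\theta\|b(\theta)-b_\bullet\|>0$, where $\|\cdot\|$ denotes the maximum norm throughout. The following informal argument explains our results.

Under misspecification, $S_n$ lies far outside a typical batch of simulations, and $L(S_n)$ is then extremely small. The expectation in (3) comes from rare batches in which each coordinate of $S_n$ is matched by some simulation. Different coordinates can be matched by different simulations, and grouping the coordinates accordingly gives a partition $\mathcal P$ of $\{1,\dots,d\}$.

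Let $f_{n,B}(\cdot\mid\theta)$ be the density of the coordinates of $X_1$ in a set $B$. Expanding the product of the kernel estimates and ignoring smoothing suggests that

$$
\mathbb E_\theta\prod_j\widehat f_j(s_j)\approx\sum_{\mathcal P}m^{|\mathcal P|-d}\prod_{B\in\mathcal P}f_{n,B}(s_B\mid\theta).\tag{4}
$$

With the true margins, the copula would correct their product by a factor exponential in $n$. But once a simulation is close to $s_j$, both estimated tail probabilities are of order at least $1/m$, and the correction is only polynomial in $m$. The largest term of (4) therefore determines the exponential rate.

Expansions over patterns of coinciding indices are classical for V-statistics, and domination by the best pattern is familiar from the moments of the random energy model (Derrida, 1981). The work here lies in controlling the estimated copula and the random bandwidths on exponentially rare events.

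## 3 Asymptotic behavior of semiBSL

Limits are taken as $n\to\infty$ with $d$ fixed and $m=m_n$. We write $a_n\ll b_n$ for $a_n/b_n\to0$. The letters $c,C$ denote positive constants that do not depend on $n$, $m$, $\theta$ or $s$.

### 3.1 Asymptotic behavior: the limit criterion

**Assumption 1.** $\Theta$ is compact, $\Pi$ charges every nonempty relatively open subset of $\Theta$, and $S_n\to b_\bullet$ in probability.

**Assumption 2.** There are matrices $\Sigma(\theta)$, with eigenvalues bounded away from zero and infinity, such that uniformly in $\theta$:

(i) the Kolmogorov distance between the law of $\sqrt n\{X_1-b(\theta)\}$ and $N\{0,\Sigma(\theta)\}$ tends to zero;

(ii) $\Pr_\theta\{\|X_1-b(\theta)\|>t\}\le Ce^{-cnt^2}$ for $0\le t\le1$.

**Assumption 3.** For each nonempty $B\subseteq\{1,\dots,d\}$, the density $f_{n,B}$ exists and $n^{-1}\log f_{n,B}(x\mid\theta)\to-I_B(x,\theta)$. The convergence is uniform over $\theta\in\Theta$ and $x$ in a closed ball around $b_{\bullet,B}$, and $I_B$ is finite and continuous there.

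*Remark 1.* Assumption 2(ii) is Bernstein's inequality for averages of sub-exponential variables. Assumption 3 is the logarithmic form of a saddlepoint approximation that is uniform in $\theta$. Assumptions 2 and 3 both hold if $X_1\sim N\{b(\theta),\Sigma(\theta)/n\}$ on a compact $\Theta$, with $b$ continuous and $\Sigma$ continuous and positive definite.

Define

$$
J(\theta)=\min_{\mathcal P}\sum_{B\in\mathcal P}I_B(b_{\bullet,B},\theta),\tag{5}
$$

where the minimum is over all partitions of $\{1,\dots,d\}$.

**Theorem 1 (Partition formula).** *Let Assumptions 1–3 hold, fix $\alpha>0$, and let $m\gg n^{5/7}$. Then*

$$
\sup_{\theta\in\Theta}\Big|\frac1n\log\widehat g_n^{\,\alpha}(S_n\mid\theta)+J(\theta)\Big|\le C\,\frac{\log m}{n}+o_p(1).\tag{6}
$$

*For every open set $U$ containing the minimizers of $J$, there is $c_0>0$ such that $\widehat\Pi_\alpha(U\mid S_n)\to1$ in probability whenever $n^{5/7}\ll m\le e^{c_0n}$.*

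The one-block partition in (5) gives the rate of the true likelihood of the summaries, and the partition into singletons gives the rate of the independence likelihood. SemiBSL selects the most favorable of these and all intermediate factorizations, separately at each $\theta$. Since a minimum of convex functions need not be convex, this creates multimodality even when $b$ is linear and $\Sigma$ is constant.

### 3.2 Asymptotic behavior: multiple modes

We now generalize the running example. Let $R$ be a positive-definite correlation matrix, and for $\theta\in\mathbb R^{d-1}$ let $G\theta=(\theta_1,\dots,\theta_{d-1},-\sum_j\theta_j)^\top$. Write $\mathbf 1$ for the vector of ones, $\epsilon=\mathbf 1^\top b_\bullet$ and $\epsilon_n=\mathbf 1^\top S_n$.

For a partition $\mathcal P$, obtain $R_{\mathcal P}$ from $R$ by setting all entries between different blocks to zero. Put

$$
v_{\mathcal P}=\mathbf 1^\top R_{\mathcal P}\mathbf 1,\qquad a_{\mathcal P}=R_{\mathcal P}\mathbf 1/v_{\mathcal P},\qquad \Delta_{\mathcal P}=(G^\top R_{\mathcal P}^{-1}G)^{-1}.
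$$

Define $\theta_{\mathcal P}$ and $\theta_{\mathcal P,n}$ by $G\theta_{\mathcal P}=b_\bullet-\epsilon a_{\mathcal P}$ and $G\theta_{\mathcal P,n}=S_n-\epsilon_na_{\mathcal P}$. These are the generalized least squares fits with working covariance $R_{\mathcal P}$.

**Assumption 4.** $X_1\sim N(G\theta,R/n)$, $S_n\to b_\bullet$ in probability, and $\epsilon\ne0$. The prior is uniform on a closed Euclidean ball $\Theta$ that contains every $\theta_{\mathcal P}$ in its interior.

Assumption 4 implies Assumptions 1–3. The exact BSL posterior is now the true posterior $\Pi(\cdot\mid S_n)$. It concentrates on the value of $\theta_{\mathcal P}$ for the one-block partition, which we call $\theta_\star$.

Conditioning a normal vector on the sum of its entries gives

$$
N(S_n;G\theta,R_{\mathcal P}/n)=N(\epsilon_n;0,v_{\mathcal P}/n)\,N(\theta;\theta_{\mathcal P,n},\Delta_{\mathcal P}/n),\tag{7}
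$$

and likewise

$$
2J(\theta)=\min_{\mathcal P}\big\{\epsilon^2/v_{\mathcal P}+(\theta-\theta_{\mathcal P})^\top\Delta_{\mathcal P}^{-1}(\theta-\theta_{\mathcal P})\big\}.\tag{8}
$$

Call $\mathcal P$ *optimal* if it maximizes $v_{\mathcal P}$. By (8), the minimizers of $J$ are the points $\theta_{\mathcal P}$ with $\mathcal P$ optimal. Let $\mathfrak P$ consist of those optimal partitions that have the most blocks.

**Theorem 2 (Asymptotic shape).** *Under Assumption 4 there is $c_0>0$ such that, if $n^5\ll m\le e^{c_0n}$, then*

$$
\Big\|\widehat\Pi(\cdot\mid S_n)-\frac1{|\mathfrak P|}\sum_{\mathcal P\in\mathfrak P}N(\theta_{\mathcal P,n},\Delta_{\mathcal P}/n)\Big\|_{\mathrm{TV}}=o_p(1).
$$

The set $\mathfrak P$ depends on $R$ alone. In particular, sampling noise in $S_n$ does not break ties between the modes. If all correlations are nonnegative, every optimal partition has $R_{\mathcal P}=R$ and the limit is the correct one. With correlations of both signs it can be very different.

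**Corollary 1 (Running example).** *Let Assumption 4 hold with $R$ as in (1), and let $n^{5/7}\ll m=e^{o(n)}$. Then $\widehat\Pi(\cdot\mid S_n)$ converges weakly, in probability, to the uniform distribution on the two points $\theta_{\{1,2\},\{3\}}$ and $\theta_{\{1,3\},\{2\}}$. Neither equals $\theta_\star$.*

**Corollary 2 (Number of modes).** *Let $d=kq$ with integers $k,q\ge2$. There are correlation matrices $R$, arbitrarily close to the identity, for which the mixture in Theorem 2 has $(k!)^{q-1}$ components with distinct limiting centers, for every $\epsilon\neq0$.*

Taking $q=\lceil\log k\rceil$ and $k\to\infty$ gives a family of models with $d^{(1-o(1))d}$ modes. The exponent is the best possible under Assumption 4, since there are at most $d^d$ partitions.

*Remark 2.* The quantity $(v_{\mathcal P}-d)/2$ is the sum of the correlations within blocks. Maximizing it is the correlation clustering problem, which is NP-hard even when all weights have equal magnitude (Bansal et al., 2004). Off-diagonal entries $\pm1/d$ always give a positive-definite $R$. Hence, with $R$ as input, computing $\min J$ is NP-hard, although the exact BSL limit is a least squares fit.

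*Remark 3.* Under Assumption 4, suppose that $L$ is set to zero only when (2) is undefined. The event that our tolerance is active depends only on the centered simulations, and has probability at most $Ce^{-cm}$ by Lemma 2 and (13). Given the centered simulations, $L$ is a probability density shifted by the sample mean, which is independent of them and has density at most $C(nm)^{d/2}$. Removing the tolerance thus changes $\widehat g_n$ by at most $C(nm)^{d/2}e^{-cm}$. If $m\gg n$, this is $o(e^{-Kn})$ for every $K$, so Theorems 2 and 4(i)–(ii) are unaffected.

### 3.3 Asymptotic behavior: a single limit point

We turn to the example of Frazier et al. (2021). The model is $z_t=e_t+\theta e_{t-1}$, with independent standard normal innovations and a uniform prior on $[-1,1]$. The summaries are $\gamma_k=n^{-1}\sum_{t=k+1}^nz_tz_{t-k}$ for $k=0,1$. The observed series is uncorrelated with variance $\beta<1$, which the model cannot reproduce, and the closest match is at $\theta=0$.

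**Theorem 3 (Moving average model).** *In this model, suppose that $S_n\to(\beta,0)^\top$ in probability with $0<\beta<1$, and that $n^{5/7}\ll m=e^{o(n)}$. Then $\widehat\Pi(U\mid S_n)\to1$ in probability for every neighborhood $U$ of zero. If $\beta<1/2$, the exact BSL posterior of some fixed neighborhood of zero tends to zero in probability.*

The last statement is the phenomenon found by Frazier et al. (2021), and is included for comparison. The difference arises because semiBSL responds to the actual probability of simulating a small sample variance. The exponential rate of that probability is most favorable at $\theta=0$.

## 4 Repairing the semiparametric likelihood

### 4.1 Tempering and shrinkage

Frazier et al. (2021) observe that tempering rescales the exact BSL posterior without removing its modes. For semiBSL it achieves even less. The function $J$ in Theorem 1 does not depend on $\alpha$, so for $n^{5/7}\ll m=e^{o(n)}$ the exponential depth of the valleys between modes is unchanged. The power acts on the value of the estimate, while the exponential rate comes from the probability of the batch.

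The fitted correlation matrix is also irrelevant to $J$. The proof of Theorem 1 uses only that $\widehat R$ is a correlation matrix whose smallest eigenvalue is bounded below when the standardized simulations are close to their normal limit. The theorem therefore holds with $\widehat R$ replaced by $t\widehat R+(1-t)I$, for any $t\in[0,1]$. This includes the independence copula.

### 4.2 Increasing the number of simulations

**Theorem 4 (Simulation budget).** *Under Assumption 4 there are constants $0<c_0<C_0$ such that the following hold.*

*(i) Suppose that $\theta_\star\ne\theta_{\mathcal P}$ for every optimal $\mathcal P$, as in the running example. If $n^{5/7}\ll m\le e^{c_0n}$, then $\|\widehat\Pi(\cdot\mid S_n)-\Pi(\cdot\mid S_n)\|_{\mathrm{TV}}\to1$ in probability.*

*(ii) If $m\ge e^{C_0n}$, this distance tends to zero in probability.*

*(iii) If $1\ll m\ll n^{5/7}$, then $\sup_\theta|n^{-1}\log\widehat g_n(S_n\mid\theta)|=o_p(1)$.*

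Since $\min J>0$, part (iii) shows that the exponent $5/7$ in Theorem 1 is sharp. Below it, inflating the bandwidths is cheaper than moving a simulation to the observed summary.

Running a longer chain with a smaller $m$ does not avoid an exponential cost.

**Corollary 3 (Mixing).** *Let Assumptions 1–3 hold, with $\inf_\theta\|b(\theta)-b_\bullet\|>0$ and $m\gg n^{5/7}$. Consider a pseudo-marginal Metropolis–Hastings chain on $(\theta,X_1,\dots,X_m)$ that draws a fresh batch at its initial parameter value and at each proposal. There is $c_0>0$ such that, if $m(T+1)\le e^{c_0n}$, its law at time $T$ is at total variation distance $1-o_p(1)$ from its invariant law.*

Thus, for large $n$, a run of ordinary length never sees the batches that determine the target. Agreement between the outputs of BSL and semiBSL in such a run would not show that their targets agree.

### 4.3 Separate simulations for each margin

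Blocks arise because one simulation can serve several margins. This is easily prevented.

**Corollary 4 (Sample splitting).** *Draw $d$ independent batches of size $m$. Compute $h_j,\widehat f_j,\widehat F_j$ from batch $j$, and $\widehat R$ from the first batch. Then Theorem 1 holds, under the same assumptions, with $J(\theta)$ replaced by $\sum_jI_{\{j\}}(b_{\bullet,j},\theta)$.*

Under Assumption 4 this criterion is strictly convex. Its minimizer is the Euclidean projection of $b_\bullet$ onto the model, which is also the point sought by the adjustment method of Frazier et al. (2021). The modification removes the spurious limit points but does not in general restore $\theta_\star$.

## 5 Discussion

Our results support the warning of Frazier et al. (2021) that a flexible density estimate is no general protection against misspecification. However, the number and location of the modes of semiBSL cannot be inferred from those of BSL. SemiBSL can concentrate on one point where BSL is bimodal, and can split into many modes where BSL is exact.

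We have treated a fixed number of light-tailed summaries and the kernel and bandwidth rule of An et al. (2020). We have not determined the limiting posterior when $m=O(n^{5/7})$, the best constants in Theorem 4, or the smallest power of $n$ for which Theorem 2 holds. The conjecture of Frazier et al. (2021) also mentions whitened synthetic likelihood, which we do not address.

## References

An, Z., Nott, D. J. and Drovandi, C. (2020). Robust Bayesian synthetic likelihood via a semi-parametric approach. *Statistics and Computing* 30, 543–557.

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics* 37, 697–725.

Bansal, N., Blum, A. and Chawla, S. (2004). Correlation clustering. *Machine Learning* 56, 89–113.

Boudt, K., Cornelissen, J. and Croux, C. (2012). The Gaussian rank correlation estimator: robustness properties. *Statistics and Computing* 22, 471–483.

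Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24, 2613–2626.

Frazier, D. T., Knoblauch, J., Jewson, J. and Drovandi, C. (2024). Exact sampling of Gibbs measures with estimated losses. arXiv:2404.15649.

Frazier, D. T., Nott, D. J. and Drovandi, C. (2021). Synthetic likelihood in misspecified models. arXiv:2104.03436.

Frazier, D. T., Nott, D. J., Drovandi, C. and Kohn, R. (2023). Bayesian inference using synthetic likelihood: asymptotics and adjustments. *Journal of the American Statistical Association* 118, 2821–2832.

Frazier, D. T., Robert, C. P. and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. *Journal of the Royal Statistical Society B* 82, 421–444.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics* 11, 649–660.

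Lehmann, E. L. (1966). Some concepts of dependence. *Annals of Mathematical Statistics* 37, 1137–1153.

Lu, Y., Lee, J. E. and Nicholls, G. K. (2026). Bessel-debiased pseudo-marginal MCMC for generalised Bayesian inference. arXiv:2608.16573.

Marin, J.-M., Pillai, N. S., Robert, C. P. and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. *Journal of the Royal Statistical Society B* 76, 833–859.

Price, L. F., Drovandi, C. C., Lee, A. and Nott, D. J. (2018). Bayesian synthetic likelihood. *Journal of Computational and Graphical Statistics* 27, 1–11.

Priddle, J. W. and Drovandi, C. (2020). Transformations in semi-parametric Bayesian synthetic likelihood. arXiv:2007.01485.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

Wood, S. N. (2010). Statistical inference for noisy nonlinear ecological dynamic systems. *Nature* 466, 1102–1104.

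## Appendix A: Proofs of main results

Let $A_\delta(s)$ be the event that for every $j$ there is an $i$ with $|X_{ij}-s_j|\le\delta$. Put

$$
\Psi_n(s,\theta,\delta)=\max_{\mathcal P}\prod_{B\in\mathcal P}\Pr\nolimits_\theta\big(|X_{1j}-s_j|\le\delta\text{ for all }j\in B\big).
$$

Lemma 3 in Appendix B compares $\widehat g_n^{\,\alpha}$ with $\Psi_n$.

**Proof of Theorem 1.** Fix a small $\delta>0$ and work on the event $\|S_n-b_\bullet\|\le\delta$. By Assumption 3 and uniform continuity of the $I_B$,

$$
\big|\log\Psi_n(S_n,\theta,\delta')-d\log(2\delta')+nJ(\theta)\big|\le n\{\chi(\delta)+o(1)\},
$$

uniformly in $\theta$ and $0<\delta'\le\delta$, where $\chi(\delta)\to0$ as $\delta\to0$. Insert this into Lemma 3, with $\delta'=1/(nm)$ in the lower bound, and with $\delta'=\delta$ and $K>\max|J|+1$ in the upper bound. Since $\delta$ is arbitrary, (6) follows.

Let $\nu=\min_{\Theta\setminus U}J-\min_\Theta J>0$, and let $V=\{J<\min J+\nu/2\}$, which has positive prior mass. For $m\le e^{c_0n}$, (6) gives

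$$
\widehat\Pi_\alpha(\Theta\setminus U\mid S_n)\le\Pi(V)^{-1}\exp[-n\{\nu/2-2Cc_0-o_p(1)\}].
$$

This tends to zero if $c_0$ is small. ∎

Under Assumption 4, translation equivariance gives $\widehat g_n(S_n\mid\theta)=\Gamma(S_n-G\theta)$, where $\Gamma(r)=\mathbb E\,L(r)$ is computed with $X_i\sim N(0,R/n)$. We use these centered simulations in all proofs under Assumption 4.

Let $H$ be the event that the empirical law of the $\sqrt nX_i$ is within Kolmogorov distance $m^{-1/4}$ of $N(0,R)$, and that $|\sqrt n\,\mathrm{sd}_j-1|\le m^{-1/4}$ for all $j$. By (13) and the chi-squared tail bound, $\Pr(H^c)\le Ce^{-c\sqrt m}$. Put $h=0.9m^{-1/5}n^{-1/2}$. Since $2\Phi^{-1}(3/4)>1.34$, Lemma 2 shows that on $H$,

$$
h_j/h=1+O(m^{-1/4}),\qquad \widehat R=R+O(m^{-1/4}\log m).\tag{9}
$$

In particular, the tolerance is inactive on $H$ for large $n$.

**Proof of Theorem 2.** By reflection we may take $\epsilon>0$. Write

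$$
\bar v=\max_{\mathcal P}v_{\mathcal P},\qquad\lambda=\epsilon/\bar v,\qquad J_0=\epsilon^2/(2\bar v),\qquad \xi^B=\lambda R\mathbf 1_B,
$$

where $\mathbf 1_B$ is the indicator vector of $B\subseteq\{1,\dots,d\}$. The vectors $\xi^B$ are distinct, and $\xi^\emptyset=0$.

Let $\mathcal P$ be optimal and let $B(j)$ be its block containing $j$, so that $(\epsilon a_{\mathcal P})_j=\xi_j^{B(j)}$. Moving $j$ to another block $B$, or to a new block when $B=\emptyset$, changes $v_{\mathcal P}$ by $2(\xi_j^B-\xi_j^{B(j)}+\lambda)/\lambda$. Optimality therefore gives

$$
\xi_j^B\le(\epsilon a_{\mathcal P})_j-\lambda\qquad(B\in\mathcal P\cup\{\emptyset\},\ j\notin B).\tag{10}
$$

Fix $0<\delta<\lambda/4$ so small that distinct vectors $\xi^B$ are more than $3\delta$ apart, as are distinct vectors $\epsilon a_{\mathcal P}$. Let $r^*=\epsilon a_{\mathcal P}$ for some optimal $\mathcal P$, and let $\mathfrak Q$ be the set of all optimal partitions that give this vector. We shall show that, if first $\rho<\delta$ and then $c_0$ are chosen small enough,

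$$
\Gamma(r)=\{1+o(1)\}\,\kappa_n\sum_{\mathcal P\in\mathfrak Q}m^{|\mathcal P|-d}N(r;0,R_{\mathcal P}/n)\quad\text{uniformly for }\|r-r^*\|\le\rho.\tag{11}
$$

Here $\kappa_n\ge m^{-C}$ depends on neither $r$ nor $r^*$.

The right side of (11) is at least $m^{-C}e^{-n(J_0+C\rho)}$. Call a term *negligible* if it is eventually at most $(nm)^Ce^{-n(J_0+\nu)}$, where $C$ and $\nu>0$ do not depend on $\rho$ or $c_0$ once these are small. It suffices to prove (11) up to negligible terms. A sum of at most $m^d$ such terms is again negligible.

*Step 1: the contributing batches.* Let $\mathbf i=(i_B)_{B\in\mathcal P}$ assign distinct simulation indices to the blocks of a partition $\mathcal P$. There are $m^d$ pairs $(\mathcal P,\mathbf i)$ in all. For each pair, define $Y$ by $Y_j=X_{i_Bj}$ for $j\in B$, and let $Z=\mathbf 1^\top Y$. Then $Y\sim N(0,R_{\mathcal P}/n)$ and $Z\sim N(0,v_{\mathcal P}/n)$.

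For optimal $\mathcal P$, let $E(\mathcal P,\mathbf i)$ be the event that $\|X_{i_B}-\xi^B\|\le\delta$ for every block $B$, and that $\|X_i\|\le\delta$ for all other $i$. These events are pairwise disjoint by the choice of $\delta$.

By Lemma 3, the complement of $A_\rho(r)$ contributes negligibly to $\Gamma(r)$. On $A_\rho(r)$, some pair $(\mathcal P,\mathbf i)$ has $\|Y-r^*\|\le2\rho$, and hence $|Z-\epsilon|\le2d\rho$. The latter event has probability at most $\exp\{-n(\epsilon-2d\rho)^2/(2v_{\mathcal P})\}$, which is negligible unless $\mathcal P$ is optimal.

If $\mathcal P$ is optimal, the vectors $X_{i_B}-(Z/\epsilon)\xi^B$ and the remaining $X_i$ are jointly independent of $Z$. Their coordinates are centered normal with variance at most $1/n$. For small $\rho$, if $|Z-\epsilon|\le2d\rho$ and $E(\mathcal P,\mathbf i)$ fails, one of these $md$ coordinates exceeds $\delta/2$ in absolute value. This multiplies the probability bound by $2md\,e^{-n\delta^2/8}$ and makes it negligible.

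Finally, if $E(\mathcal P,\mathbf i)$ holds and $\|Y-r^*\|\le2\rho$, then $\|r^*-\epsilon a_{\mathcal P}\|<3\delta$, so $\mathcal P\in\mathfrak Q$. Since $L\le(nm)^{3d/2}$ by Lemma 1, we conclude that up to a negligible term,

$$
\Gamma(r)=\sum_{\mathcal P\in\mathfrak Q}\sum_{\mathbf i}\mathbb E\{L(r)1_{E(\mathcal P,\mathbf i)}\}.
$$

*Step 2: the estimate on such a batch.* Fix $\mathcal P\in\mathfrak Q$ and $\mathbf i$, write $E=E(\mathcal P,\mathbf i)$, and put $u=(r-Y)/h$. The event $H^c$ contributes negligibly because $\sqrt m\gg n$, so we work on $E\cap H$.

By (10), every simulation other than $X_{i_{B(j)}}$ has $j$th coordinate at most $r_j-\lambda/2$. Its distance from $r_j$ is thus at least $c\sqrt n\,m^{1/5}$ bandwidths. By Lemma 1 and (9), there is a constant $M$, depending only on $d$ and $J_0$, such that $L(r)$ is negligible when $\|u\|>M\sqrt n$.

Now let $\|u\|\le M\sqrt n$. The simulation $X_{i_{B(j)}}$ contributes at least $m^{-1}e^{-Cn}$ to each of $h_j\widehat f_j(r_j)$ and $1-\widehat F_j(r_j)$. All the others together contribute at most $\exp(-cnm^{2/5})$. Hence

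$$
\widehat f_j(r_j)=\{1+O(e^{-n})\}\frac{\phi(u_jh/h_j)}{mh_j},\qquad 1-\widehat F_j(r_j)=\{1+O(e^{-n})\}\frac{\Phi(-u_jh/h_j)}m .
$$

Define $\psi(x)=-\Phi^{-1}\{\Phi(-x)/m\}$. The function $\phi\circ\Phi^{-1}$ is concave and vanishes at zero, so $\phi(x)/m\le\phi\{\psi(x)\}$. Consequently $0\le\psi'\le1$. Also, the normal hazard rate is bounded below on $[0,\infty)$, so the factor $1+O(e^{-n})$ moves $\eta_j$ by only $O(e^{-n})$. With (9), this gives

$$
\eta_j=\psi(u_j)+O(\sqrt n\,m^{-1/4}+e^{-n}).
$$

Moreover, $\psi(u_j)^2\le2\log m-2\log\Phi(-u_j)=O(n)$.

In (2), replace $\widehat R$ by $R$, $\eta_j$ by $\psi(u_j)$, and $\widehat f_j(r_j)$ by $\phi(u_j)/(mh)$. This changes $\log L(r)$ by $O(nm^{-1/4}\log m+\sqrt n\,e^{-n})=o(1)$. Thus, uniformly,

$$
L(r)=\{1+o(1)\}(mh)^{-d}w(u),\qquad w(u)=N\{\psi(u);0,R\}\prod_j\frac{\phi(u_j)}{\phi\{\psi(u_j)\}},\tag{12}
$$

where $\psi$ acts coordinatewise. The function $w$ does not depend on $\mathcal P$, $\mathbf i$ or $r$.

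*Step 3: integration.* Put $\kappa_n=\int_{\|u\|\le M\sqrt n}w(u)\,\mathrm du$. Restricting the integral to $\|u\|\le1$ shows that $\kappa_n\ge m^{-C}$. Since $w\le Cm^d$, we can drop the restriction to $H$ when integrating the right side of (12), at negligible cost.

For $\|u\|\le M\sqrt n$ we have $Y=r+O(m^{-1/5})$. The density of $Y$ there is

$$
N(r;0,R_{\mathcal P}/n)\exp\{O(nm^{-1/5})\}=\{1+o(1)\}N(r;0,R_{\mathcal P}/n),
$$

because $m\gg n^5$. Given such a $Y$, the mean of $X_{i_B}$ is $R_{\cdot B}R_{BB}^{-1}Y_B$. This is within $C\rho$ of $R_{\cdot B}R_{BB}^{-1}r_B^*=\xi^B$. Therefore $\Pr(E\mid Y)\ge1-2md\,e^{-n\delta^2/8}\to1$ for small $\rho$ and $c_0$.

Changing variables from $Y$ to $u$ gives, up to a negligible term,

$$
\mathbb E\{L(r)1_E\}=\{1+o(1)\}\,m^{-d}\kappa_nN(r;0,R_{\mathcal P}/n).
$$

There are $\{1+o(1)\}m^{|\mathcal P|}$ choices of $\mathbf i$, which proves (11).

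*Step 4: the posterior.* Take disjoint balls in $\Theta$ around the distinct minimizers of $J$, small enough that $G\theta$ is within $\rho/2$ of its value at the center. By Theorem 1 they carry posterior mass $1-o_p(1)$, after reducing $c_0$ if necessary.

With probability tending to one, (11) applies to $r=S_n-G\theta$ throughout each ball. By (7), $\widehat g_n(S_n\mid\theta)$ there equals

$$
\{1+o(1)\}\,\kappa_nm^{-d}N(\epsilon_n;0,\bar v/n)\sum_{\mathcal P\in\mathfrak Q}m^{|\mathcal P|}N(\theta;\theta_{\mathcal P,n},\Delta_{\mathcal P}/n).
$$

The factor $\kappa_nm^{-d}N(\epsilon_n;0,\bar v/n)$ is the same for all the balls, and each normal component has mass $1-o_p(1)$ in its own ball. The posterior is therefore within $o_p(1)$, in total variation, of the mixture over optimal partitions with weights proportional to $m^{|\mathcal P|}$. These weights converge to the uniform weights on $\mathfrak P$. ∎

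**Proof of Corollary 1.** Direct calculation gives the following values.

| $\mathcal P$ | $v_{\mathcal P}$ | $a_{\mathcal P}^\top$ |
|---|---|---|
| $\{1,2,3\}$ | $3$ | $(2,1,1)/4$ |
| $\{1,2\},\{3\}$ | $7/2$ | $(5,5,4)/14$ |
| $\{1,3\},\{2\}$ | $7/2$ | $(5,4,5)/14$ |
| $\{2,3\},\{1\}$ | $2$ | $(2,1,1)/4$ |
| $\{1\},\{2\},\{3\}$ | $3$ | $(1,1,1)/3$ |

Theorem 1 gives concentration on the two stated points. Exchanging coordinates 2 and 3 preserves $\Gamma$, the plane $\mathbf 1^\top r=\epsilon_n$, and Lebesgue measure on that plane.

For small $\rho$, this exchange maps the two sets $\{\theta:\|S_n-G\theta-\epsilon a_{\mathcal P}\|<\rho\}$, with $\mathcal P$ optimal, onto each other. With probability tending to one both sets lie in $\Theta$, and then they have equal posterior mass. Their total mass tends to one. ∎

**Proof of Corollary 2.** Divide $\{1,\dots,d\}$ into $q$ groups of size $k$, and fix $0<\tau\le d^{-2}$. For $j\ne l$, set $R_{jl}=-\tau d$ if $j$ and $l$ are in the same group, and $R_{jl}=\tau(2^{-j}+2^{-l})$ otherwise. The matrix is strictly diagonally dominant and hence positive definite.

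If a block contains two members of one group, making one of them a singleton increases $v_{\mathcal P}$ by at least $2\tau\{d-(d-2)\}>0$. If no block does, then $|B(j)|\le q$ for all $j$, and

$$
v_{\mathcal P}=d+2\tau\sum_j(|B(j)|-1)2^{-j}.
$$

The optimal partitions are thus exactly those in which each block has one member of every group. There are $(k!)^{q-1}$ of them, each with $k$ blocks. For these,

$$
\bar v\,(a_{\mathcal P})_j=1+\tau(q-1)2^{-j}+\tau\sum_{l\in B(j)\setminus\{j\}}2^{-l}.
$$

By uniqueness of finite binary expansions, $a_{\mathcal P}$ determines $\mathcal P$. The centers are therefore distinct. ∎

**Proof of Theorem 3.** We verify Assumption 2 and apply Lemma 3 directly.

*Assumption 2.* Let $\widehat c_k$ be the sample autocovariances of the innovations. Uniformly in $\theta$, and up to terms that are $O_p(1/n)$,

$$
\gamma_0=(1+\theta^2)\widehat c_0+2\theta\widehat c_1,\qquad \gamma_1=\theta\widehat c_0+(1+\theta^2)\widehat c_1+\theta\widehat c_2 .
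$$

The coefficient matrix has rank two for every $\theta$, and $\sqrt n(\widehat c_0-1,\widehat c_1,\widehat c_2)$ converges to $N\{0,\mathrm{diag}(2,1,1)\}$. By compactness, part (i) holds with $b(\theta)=(1+\theta^2,\theta)^\top$ and

$$
\Sigma(\theta)=\begin{pmatrix}2(1+4\theta^2+\theta^4)&4\theta(1+\theta^2)\\4\theta(1+\theta^2)&1+5\theta^2+\theta^4\end{pmatrix}.
$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a quadratic form in independent standard normals, with matrix $W$, deviates from its mean by more than $t$ with probability at most $2\exp\{-c\min(t^2/\|W\|_F^2,t/\|W\|_{\mathrm{op}})\}$. For our summaries, $\|W\|_{\mathrm{op}}\le4/n$, $\|W\|_F^2\le16/n$, and the mean is within $1/n$ of $b(\theta)$. Part (ii) follows.

*Upper bound.* Let $T_\theta$ be the covariance matrix of $(z_1,\dots,z_n)$. It is tridiagonal, with diagonal entries $1+\theta^2$ and off-diagonal entries $\theta$. Put $t=1/\beta-1$ and $\ell(x)=(x-1-\log x)/2$.

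The determinant of $I+tT_\theta$ is the product of the pivots $p_1=1+t+t\theta^2$ and $p_{k+1}=p_1-t^2\theta^2/p_k$. By induction,

$$
p_k\ge1+t+\frac{t\theta^2}{1+t}=\frac{1+\beta(1-\beta)\theta^2}{\beta}.
$$

Every partition has a block containing the summary $\gamma_0$. So, when $\|S_n-(\beta,0)^\top\|\le\delta$, Markov's inequality gives

$$
\begin{aligned}
\Psi_n(S_n,\theta,\delta)&\le\Pr\nolimits_\theta(\gamma_0\le\beta+2\delta)\le e^{nt(\beta+2\delta)/2}\det(I+tT_\theta)^{-1/2}\\
&\le e^{-n\ell(\beta)+nt\delta}\{1+\beta(1-\beta)\theta^2\}^{-n/2}.
\end{aligned}
$$

Take $\delta$ small and $K$ large in Lemma 3. There is then $\nu>0$ such that $\sup_{\theta\notin U}\widehat g_n(S_n\mid\theta)\le e^{-n\{\ell(\beta)+\nu\}}$ with probability tending to one.

*Lower bound.* Let $|\theta|\le1/n$ and $\sigma=1-1/n$. The eigenvalues of $T_\theta$ lie in $[\sigma^2,(1+1/n)^2]$. Hence the density of $z$ is at least $\{(n-1)/(n+1)\}^n\ge c$ times the $N(0,\sigma^2I)$ density.

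Under the latter law, $n\gamma_0/\sigma^2$ is $\chi_n^2$. So $\gamma_0$ has density $e^{-n\ell(x)+o(n)}$, locally uniformly in $x>0$. Also,

$$
n\gamma_1=\sum_{k\text{ even}}z_k(z_{k-1}+z_{k+1}),\qquad z_{n+1}:=0.
$$

Given the odd coordinates, this is centered normal, with a variance that lies in $[n/2,2n]$ with probability tending to one. The density of $\gamma_1$ is therefore at least $ce^{-nx^2}$.

Using the partition into singletons in Lemma 3, together with $\log m=o(n)$, we obtain $\widehat g_n(S_n\mid\theta)\ge e^{-n\ell(\beta)-o_p(n)}$ uniformly for $|\theta|\le1/n$. This interval has prior mass $1/n$. Comparison with the upper bound proves the first statement.

*The exact BSL posterior.* The exact log synthetic likelihood, divided by $n$, converges uniformly in probability to $-Q(\theta)/2$, where

$$
Q(\theta)=\{b(\theta)-b_\bullet\}^\top\Sigma(\theta)^{-1}\{b(\theta)-b_\bullet\}=\tfrac12(1-\beta)^2-\beta(1-2\beta)\theta^2+O(\theta^4).
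$$

For $\beta<1/2$ we have $Q(0)>\min Q$. By continuity, a fixed neighborhood of zero has vanishing posterior mass. ∎

**Proof of Theorem 4.** For (i), apply Theorem 1 to a neighborhood of the minimizers of $J$ whose closure excludes $\theta_\star$. The exact posterior concentrates on $\theta_\star$ by (7).

For (ii) and (iii), it suffices to study $\Gamma(r)$ uniformly over a bounded set of $r$.

For (ii), multiply all summaries by $\sqrt n$, so that on $H$ the bandwidths are of order $m^{-1/5}$. On $H$, the smoothed marginal distribution functions are uniformly within $O(m^{-1/4})$ of $\Phi$. By integration by parts, the marginal density estimates are uniformly within $O(m^{-1/4}m^{1/5}+m^{-2/5})=O(m^{-1/20})$ of $\phi$.

The estimates are evaluated at $x=\sqrt n\,r$, and $\phi\ge e^{-Cn}$ on $[x_j-1,x_j+1]$. If $C_0$ is large enough, it follows that $\eta=x+O(e^{-n})$, that the density estimates have relative error $O(e^{-n})$, and that $\widehat R=R+O(e^{-n})$. In the original units, $L(r)=\{1+o(1)\}N(r;0,R/n)$ uniformly on $H$.

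The contribution of $H^c$ is at most $C(nm)^{3d/2}e^{-c\sqrt m}$, which is $o(e^{-Kn})$ for every $K$. Thus $\Gamma(r)/N(r;0,R/n)\to1$ uniformly, which proves (ii).

For (iii), Lemma 1 gives $\Gamma\le(nm)^{3d/2}=e^{o(n)}$. For a lower bound, put $\Lambda^2=n^{1/2}m^{-3/10}$, so that $1\le\Lambda\le\sqrt n$. Let $E$ be the event that the empirical law of the $\sqrt nX_i/\Lambda$ is within a small fixed Kolmogorov distance of $N(0,R)$, and that $n\sum_iX_i^\top R^{-1}X_i\le2dm\Lambda^2$.

If the $X_i$ were drawn from $N(0,\Lambda^2R/n)$, this event would have probability tending to one. On $E$, the likelihood ratio of the actual law to this inflated law is at least $e^{-dm\Lambda^2}$. Hence $\Pr(E)\ge e^{-dm\Lambda^2}/2$ for large $n$.

On $E$, Lemma 2 gives $\lambda_{\min}(\widehat R)\ge c$ and bandwidths of exact order $\Lambda m^{-1/5}n^{-1/2}$. Some $X_i$ is also bounded by a constant. Lemma 1 therefore yields

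$$
\Gamma(r)\ge m^{-C}\exp(-dm\Lambda^2-Cnm^{2/5}/\Lambda^2)\ge m^{-C}\exp(-Cn^{1/2}m^{7/10})=e^{-o(n)}.\qquad∎
$$

**Proof of Corollary 3.** Fix $0<\delta\le1$ with $3\delta<\inf_\theta\|b(\theta)-b_\bullet\|$. The invariant law is proportional to $L(S_n)$ times the joint law of $(\theta,X_1,\dots,X_m)$ under the prior. By Lemma 3, it gives $A_\delta(S_n)^c$ mass at most $(nm)^Ce^{-Kn}/\int\widehat g_n\,\mathrm d\Pi$. By (6), this is $o_p(1)$ for large $K$.

When $\|S_n-b_\bullet\|\le\delta$, a batch in $A_\delta(S_n)$ must contain a simulation further than $\delta$ from $b(\theta)$. By Assumption 2(ii), the probability that any of the first $T+1$ batches does so is at most $Cm(T+1)e^{-cn\delta^2}$, however the parameter values are chosen. This tends to zero for small $c_0$. The state at time $T$ contains one of these batches, which proves the claim. ∎

**Proof of Corollary 4.** Lemma 1 remains valid with $D_j$ computed from batch $j$. In the upper bound of Lemma 3, independence of the batches gives $\Pr_\theta\{A_\delta(s)\}\le m^d\prod_j\Pr_\theta(|X_{1j}-s_j|\le\delta)$, where coordinate $j$ must now be matched in batch $j$.

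In the lower bound, let the first simulation of batch $j$ match $s_j$, and require the remainder of every batch to be close to its normal limit. Thus Lemma 3 holds with $\Psi_n$ restricted to the partition into singletons. The proof of Theorem 1 is then unchanged. ∎

## Appendix B: Key lemmas

**Lemma 1.** *Let $m\ge2$ and $D_j=\min_i|s_j-X_{ij}|/h_j$. Whenever $L(s)\neq0$,*

$$
L(s)\le(nm)^{3d/2}\exp\Big(-\frac1{2d}\sum_jD_j^2\Big).
$$

*If the tolerance is inactive, $\lambda_{\min}(\widehat R)\ge c$ and $\max_jh_j\le1$, then $L(s)\ge m^{-C}\exp(-C\sum_jD_j^2)$, where $C$ depends only on $c$ and $d$.*

*Proof.* Put $y_j=h_j\widehat f_j(s_j)$, so that $\phi(D_j)/m\le y_j\le\phi(D_j)$. The function $\phi\circ\Phi^{-1}$ has second derivative $-1/(\phi\circ\Phi^{-1})$ and is concave. Jensen's inequality, applied to the numbers $\Phi\{(s_j-X_{ij})/h_j\}$, gives $y_j\le\phi(\eta_j)$. Hence

$$
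e^{-\eta_j^2/(2d)}\frac{y_j}{\phi(\eta_j)}\le e^{-\eta_j^2/(2d)}\Big\{\frac{y_j}{\phi(\eta_j)}\Big\}^{1/d}=(\sqrt{2\pi}\,y_j)^{1/d}\le e^{-D_j^2/(2d)}.
$$

A correlation matrix has largest eigenvalue at most $d$, so $N(\eta;0,\widehat R)\le(\det\widehat R)^{-1/2}\prod_je^{-\eta_j^2/(2d)}$. The tolerance bounds $(\det\widehat R)^{-1/2}\prod_jh_j^{-1}$ by $(nm)^{3d/2}$. This proves the upper bound.

For the lower bound, the nearest simulation contributes at least $\Phi(-D_j)/m$ to both $\widehat F_j(s_j)$ and $1-\widehat F_j(s_j)$. Thus

$$
e^{-\eta_j^2/2}\ge\Phi(-|\eta_j|)\ge\Phi(-D_j)/m,
$$

and so $\eta_j^2\le2\log m+C(1+D_j^2)$. Since $\det\widehat R\le1$, we have $L(s)\ge\prod_je^{-\eta_j^2/(2c)}\phi(D_j)/m$. The claim follows. ∎

We use the following inequality of Kiefer (1961). If $F_m$ is the empirical distribution function of $m$ independent draws from a distribution $F$ on $\mathbb R^d$, then

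$$
\Pr\Big(\sup_x|F_m(x)-F(x)|>t\Big)\le C_de^{-mt^2}\qquad(t>0),\tag{13}
$$

where $C_d$ depends only on $d$.

**Lemma 2.** *Let $R$ be a correlation matrix. Suppose that the empirical law of $x_1,\dots,x_m\in\mathbb R^d$ is within Kolmogorov distance $\omega$ of $N(0,R)$. If $\omega$ is below an absolute constant, then for all $j,k$,*

$$
|\widehat R_{jk}-R_{jk}|\le C\omega\log(1/\omega),\qquad|\mathrm{iqr}_j-2\Phi^{-1}(3/4)|\le C\omega,\qquad\mathrm{sd}_j\ge1/2 .
$$

*Proof.* The marginal empirical distribution functions are within $\omega$ of $\Phi$, and their jumps force $1/m\le2\omega$. The statement about quartiles follows. For small $\omega$, at least 15% of the $x_{ij}$ lie in each of $(-\infty,-1]$ and $(1,\infty)$, so $\mathrm{sd}_j^2\ge0.3$.

Next, $|\mathrm{rank}(x_{ij})/(m+1)-\Phi(x_{ij})|\le3\omega$. A copula is 1-Lipschitz in each argument. The empirical joint distribution function of the scores in coordinates $j,k$ is therefore within $7\omega$ of the corresponding normal distribution function. This also holds when $j=k$. For $t\ge0$, the proportion of scores in either tail beyond $t$ is at most $2\Phi(-t)$.

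Hoeffding's identity (Lehmann, 1966, Lemma 2) states that a square-integrable pair with distribution function $F$ and margins $F_1,F_2$ has covariance

$$
\iint\{F(x,y)-F_1(x)F_2(y)\}\,\mathrm dx\,\mathrm dy.
$$

The integrand is at most $\min(F_1,1-F_1,F_2,1-F_2)$ in absolute value. The covariance of the scores thus differs from $R_{jk}$ by at most

$$
\iint\min\big[21\omega,\ 3\Phi\{-\max(|x|,|y|)\}\big]\,\mathrm dx\,\mathrm dy\le C\omega\log(1/\omega).
$$

Dividing by the variance of the scores, which is the case $j=k$, completes the proof. ∎

**Lemma 3.** *Let Assumption 2 hold, fix $\alpha>0$, and let $m\gg n^{5/7}$. There is a constant $C$ such that, for any fixed $\delta,K>0$, all sufficiently large $n$, and all $s$ and $\theta$,*

$$
\mathbb E_\theta\{L(s)^\alpha1_{A_\delta(s)^c}\}\le(nm)^Ce^{-Kn}
$$

*and*

$$
(nm)^{-C}\,\Psi_n\{s,\theta,1/(nm)\}\le\widehat g_n^{\,\alpha}(s\mid\theta)\le(nm)^C\{\Psi_n(s,\theta,\delta)+e^{-Kn}\}.
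$$

*Proof.* Choose $\zeta>0$ with $\alpha\delta^2/(2d\zeta^2)\ge K$, and put $t_n=\min(1,\zeta m^{1/5}n^{-1/2}/2)$. If some $h_j$ exceeds $\zeta n^{-1/2}$, then $\mathrm{iqr}_j>2t_n$. At least $m/5$ simulations must then lie further than $t_n$ from $b(\theta)$.

Since $nt_n^2\to\infty$, Assumption 2(ii) bounds the probability of this by

$$
2^m\big(Ce^{-cnt_n^2}\big)^{m/5}\le\exp\{-c'\min(mn,\zeta^2m^{7/5})\}\le e^{-Kn}
$$

for large $n$. The last step uses $m\gg n^{5/7}$.

If instead every $h_j$ is at most $\zeta n^{-1/2}$ and $A_\delta(s)$ fails, then some $D_j$ exceeds $\delta\sqrt n/\zeta$. Lemma 1 gives $L(s)^\alpha\le(nm)^{3\alpha d/2}e^{-Kn}$. Together with $L\le(nm)^{3d/2}$, this proves the first claim.

On $A_\delta(s)$ there is a map $j\mapsto i(j)$ with $|X_{i(j)j}-s_j|\le\delta$ for all $j$. The level sets of this map form a partition whose blocks involve independent simulations. A union bound over the $m^d$ maps gives $\Pr_\theta\{A_\delta(s)\}\le m^d\Psi_n(s,\theta,\delta)$. The upper bound on $\widehat g_n^{\,\alpha}$ follows.

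For the lower bound, let $\{B_1,\dots,B_p\}$ attain the maximum in $\Psi_n\{s,\theta,1/(nm)\}$. Let $E_1$ be the event that $|X_{lj}-s_j|\le1/(nm)$ for all $l\le p$ and $j\in B_l$. Its probability equals that maximum.

Standardize coordinate $j$ by subtracting $b_j(\theta)$ and dividing by $\{\Sigma_{jj}(\theta)/n\}^{1/2}$. Fix a small $\omega>0$. Let $E_2$ be the event that the standardized vectors $X_{d+1},\dots,X_m$ have empirical law within Kolmogorov distance $\omega/2$ of their normal limit. It is independent of $E_1$. By Assumption 2(i) and (13), it has probability at least $1/2$ for large $n$, uniformly in $\theta$.

On $E_2$ the whole standardized sample is within distance $\omega/2+d/m\le\omega$ of the normal limit, whatever the values of the first $d$ simulations. If $\omega$ is small enough, Lemma 2 gives $\lambda_{\min}(\widehat R)\ge c$ and bandwidths of exact order $m^{-1/5}n^{-1/2}$. For large $n$, the tolerance is then inactive and $1/(nm)\le h_j\le1$.

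On $E_1\cap E_2$ we therefore have $D_j\le1$ for all $j$, and Lemma 1 gives $L(s)\ge m^{-C}$. Taking the expectation of $L(s)^\alpha$ over this event proves the lower bound. ∎
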